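# Desirable Effort Fairness and Approximation Thresholds for Welfare in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Efthymiou, Fedorova and Podimata study a principal who deploys a linear scoring rule while keeping the gap in desirable effort between two strategic groups below a tolerance $\beta$. When the gap is measured by a nonconvex function, they optimize over an ellipsoid of fair rules. After normalization, this secures a $\sqrt\beta$ fraction of the best fair welfare gain. We determine how far efficient algorithms can improve this guarantee.

Suppose their asymmetric constraint must hold even if each squared desirability score is lowered by up to a fixed fraction $\eta\in(0,1]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best ratio achievable in randomized polynomial time on normalized instances is $(1+o(1))\sqrt{\pi\beta/(2\eta)}$ as $\beta\to0$. Over their whole nonconvex class, every constant ratio above $\sqrt\beta$ is NP-hard.

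We also classify the discrepancies obtained by summing one even, locally Lipschitz, degree-two homogeneous comparison over the features. Unless $\mathsf P=\mathsf{NP}$, welfare has a polynomial-time approximation scheme exactly when the comparison is convex, quadratic or never positive.

## 1 Introduction

A scoring rule tells people where to spend their effort. A lender who rewards saving and timely repayment will see applicants work on both, but applicants who face different costs will respond by different amounts. A regulator may therefore ask that the rule not motivate a privileged group much more than a protected one.

Efthymiou, Fedorova and Podimata [1] formalize this request. A stakeholder scores the desirability of each feature and chooses a discrepancy function $\Delta$. The principal then optimizes over rules $\mathbf w$ with $\Delta(\mathbf w)\le\beta$. One-sided comparisons of effort can make this constraint nonconvex. For a class $\mathcal F$ of such constraints, [1] replaces the fair set by an ellipsoid inside it and bounds the resulting loss.

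That paper describes the nonconvex problem as intractable but proves no computational lower bound. It suggests that better approximations, or a sparse causal graph, might reduce the loss. We ask:

> **Q1:** *By how much can an efficient algorithm improve on the guarantee of the ellipsoid?*

The answer depends on the stakeholder's choice of $\Delta$, which raises a second question:

> **Q2:** *Which discrepancy functions let the principal compute a nearly optimal fair rule?*

### 1.1 Our Contributions

We use the two-group model of [1] with the social welfare objective. Ratios compare welfare gains over the zero rule, and the returned rule must be exactly $\beta$-fair. An instance is *normalized* if the map $B_1$ from rules to the privileged group's desirability-weighted effort has norm at most one.

**Uncertain desirability scores (Section 3).** We take the asymmetric constraint of [1, Example 4.1] and require it to hold when each squared score may be lowered by a fraction $\eta$. For $\eta=0$, classical results solve the problem to any precision.

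For fixed $\eta>0$ and normalized instances, we give an algorithm and an NP-hardness result that match as $\beta\to0$. The ellipsoid's ratio can be improved by the factor $\sqrt{\pi/(2\eta)}$ and no more. If a surplus on one feature may not offset a deficit on another ($\eta=1$), the factor is $\sqrt{\pi/2}\approx1.25$.

**Cases with no improvement (Section 4.1).** Over the whole class $\mathcal F$, the ratio $\sqrt\beta$ is optimal for every $\beta\in(0,1)$ unless $\mathsf P=\mathsf{NP}$. The analogous convex restriction is also optimal when the stakeholder compares total effort in $\ell_1$, under the normalization in Table 1.

**A dichotomy (Section 4.2).** We answer Q2 for sums of one even, locally Lipschitz, degree-two homogeneous comparison. Convex, quadratic and vacuous comparisons are tractable. For every other comparison, some constant ratio below one is NP-hard.

| Discrepancy | Normalization | Convex restriction | Efficient algorithm | NP-hard above |
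|---|---|---|---|---|
| Asymmetric, known scores | $\lVert B_1\rVert\le1$ | $\sqrt\beta$ | $1-\varepsilon$ (classical) | none |
| Asymmetric, uncertain scores | $\lVert B_1\rVert\le1$ | $\sqrt\beta$ | $\sqrt{\frac{\beta}{\gamma+7\beta^{1/3}}}$ | $\sqrt{\frac{\beta}{\gamma+(1-\gamma)\beta}}$ |
| The class $\mathcal F$ | $Q\preceq I$ | $\sqrt\beta$ | $\sqrt\beta$ | $\sqrt\beta$ |
| Total effort | $\lVert B_2\mathbf w\rVert_1\le\lVert\mathbf w\rVert$ | $\frac{\beta}{1+\beta}$ | $\frac{\beta}{1+\beta}$ | $\frac{\beta}{1+\beta}$ |

*Table 1: Worst-case welfare ratios for $\beta\in(0,1)$, with $\gamma=2\eta/\pi$. The matrices $B_1,B_2,Q$ are defined in Section 2.*

In our hard instances the causal graph has no edges. Both groups have data in the same proper subspace, and they differ only in their costs.

### 1.2 Related work

**Incentives and fairness in strategic learning.** Following Hardt et al. [2], several papers study rules that induce useful effort [3, 4] and agents who learn the rule from peers [5]. The model of [1] combines these ideas with a fairness constraint. Tsirtsis et al. [6] prove hardness of optimal policies in a different, discrete model. Fang et al. [7] impose effort parity in lending through tractable surrogates. We know of no earlier hardness of approximation for the nonconvex problem of [1].

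**Semidefinite relaxations.** Exactness for two homogeneous quadratic constraints follows from the rank bound of Barvinok [8] and Pataki [9]. He et al. [10] give a data-independent ratio when at most one constraint is indefinite, and a data-dependent ratio otherwise. Uncertain scores amount to $2^d$ constraints, all of which may be indefinite.

Gaussian rounding is standard. The constant $\pi/2$ is familiar from Nesterov's theorem [11] and from the matrix cube theorem of Ben-Tal and Nemirovski [12]. The latter concerns linear matrix inequalities with interval uncertainty and uses the same Gaussian integral as our Lemma A.5.

**Geometric hardness of approximation.** We use the subspace encoding of Khot's Smooth Label Cover [13] due to Guruswami, Raghavendra, Saket and Wu [14], as presented by Briët, Regev and Saket [15]. Combining that encoding with a central limit theorem is their idea, and Lemma A.2 is their argument. Our contributions are the tests placed on top of it, the matching algorithm and the dichotomy. The duality between tests and rounding schemes in the dichotomy is in the spirit of Raghavendra [16].

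## 2 Model

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B(r)$ for the ball of radius $r$, and $x_+=\max\{x,0\}$. The letter $G$ denotes a standard normal variable.

### 2.1 Agents

An instance of the model in [1] has $d$ features, a causal contribution matrix $C$, a true rule $\mathbf w^\star$, and a diagonal matrix $\Pi_D$ of positive desirability scores $\mathtt{des}(i)$. Group $g\in\{1,2\}$ has a cost matrix $A_g\succ0$ and an orthogonal projection $\Pi_g$ onto the span of its data. Group 1 is privileged.

Under a rule $\mathbf w$, group $g$ exerts effort $\mathbf x_e^{(g)}=A_g^{-1}C^\top\Pi_g\mathbf w$ [1, Proposition 2.1], and its features move by $C\mathbf x_e^{(g)}$. Its desirability-weighted effort is $B_g\mathbf w$, where
$$B_g:=\Pi_DA_g^{-1}C^\top\Pi_g .$$

### 2.2 The Principal's Problem

Social welfare is the sum of the two groups' expected true scores. Its gain over the zero rule is $\langle\tilde{\mathbf w},\mathbf w\rangle$, where
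$$\tilde{\mathbf w}:=(CA_1^{-1}C^\top\Pi_1+CA_2^{-1}C^\top\Pi_2)^\top\mathbf w^\star .$$
We assume $\tilde{\mathbf w}\ne0$. The best fair gain is
$$\mathtt{OPT}:=\max\{\langle\tilde{\mathbf w},\mathbf w\rangle:\ \mathbf w\in\mathcal B(1),\ \Delta(\mathbf w)\le\beta\}.$$

An algorithm has *ratio* $\rho$ if it returns a feasible rule with gain at least $\rho\cdot\mathtt{OPT}$. A randomized algorithm must do so with probability at least $2/3$. An NP-hard ratio cannot be achieved in polynomial time unless $\mathsf P=\mathsf{NP}$, or in randomized polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Definition 2.1 (Comparison).** A *comparison of degree* $k\in\{1,2\}$ is a locally Lipschitz function $\psi:\mathbb R^2\to\mathbb R$ with $\psi(c\mathbf y)=|c|^k\psi(\mathbf y)$ for all $c\in\mathbb R$. Its discrepancy function is
$$\Delta(\mathbf w)=\sum_{i=1}^d\psi\big((B_1\mathbf w)_i,(B_2\mathbf w)_i\big).$$

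Examples 3.1, 3.2 and 4.1 of [1] are the cases $\psi(a,b)=|a-b|$, $(a-b)^2$ and $a^2-b^2$.

**The ellipsoidal restriction.** The class $\mathcal F$ of [1, Definition 4.1] consists of constraints with
$$\Delta(\mathbf w)=\mathbf w^\top Q\mathbf w-f(\mathbf w),$$
where $Q\succeq\beta I$ and $f$ is nonnegative, zero at the origin, and Lipschitz on the fair set. The restriction optimizes over $\{\mathbf w:\mathbf w^\top Q\mathbf w\le\beta\}$. If $Q\preceq I$, this ellipsoid contains $\mathcal B(\sqrt\beta)$, so its ratio is at least $\sqrt\beta$.

Suppose $\psi$ has degree two, $\psi(a,b)\le a^2$, and $\beta<1$. Then every normalized instance ($\|B_1\|\le1$) belongs to $\mathcal F$, with $Q=I$ and $f(\mathbf w)=\|\mathbf w\|^2-\Delta(\mathbf w)$ on $\mathcal B(1)$. Outside the ball, set $f(\mathbf w)=f(\mathbf w/\|\mathbf w\|)$. This makes $f$ Lipschitz and leaves the principal's problem unchanged.

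## 3 Fairness Constraints with Uncertain Desirability

A stakeholder may be able to bound the desirability of each feature without knowing it exactly. It can then ask for fairness under every plausible choice of scores.

**Example 3.1 (Uncertain scores).** Fix $\eta\in[0,1]$ and let
$$\Delta(\mathbf w)=\max_{D}\ \|D\mathbf x_e^{(1)}\|^2-\|D\mathbf x_e^{(2)}\|^2,$$
where $D$ ranges over diagonal matrices with $(1-\eta)\,\mathtt{des}(i)^2\le D_{ii}^2\le\mathtt{des}(i)^2$. This is the discrepancy function of
$$\psi_\eta(a,b):=(1-\eta)(a^2-b^2)+\eta\,(a^2-b^2)_+ .$$

The case $\eta=0$ is [1, Example 4.1]. For every $\eta$, the worst-case ratio of the restriction on normalized instances is exactly $\sqrt\beta$, even with the choice $Q=B_1^\top B_1$. The instance $B_1=B_2=I$ attains it.

**Theorem 3.1.** *Fix $\eta\in(0,1]$ and $\beta\in(0,1)$, and let $\gamma=2\eta/\pi$. For the comparison $\psi_\eta$ on normalized instances:*

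*(a) A randomized polynomial-time algorithm has ratio $\sqrt{\beta/(\gamma+7\beta^{1/3})}$.*

*(b) Every constant ratio greater than $\sqrt{\beta/(\gamma+(1-\gamma)\beta)}$ is NP-hard.*

Both bounds are $(1+o(1))\sqrt{\pi\beta/(2\eta)}$ as $\beta\to0$. Thus any fixed uncertainty, however small, drives the achievable ratio to zero as the tolerance tightens. With known scores the ratio stays arbitrarily close to one. The proof is in Appendix A.2.

**Where does the constant come from?** The algorithm finds a Gaussian distribution over rules whose expected squared efforts satisfy the constraint. A sample still has gaps on individual features. If two centered, jointly Gaussian variables $a,b$ have unit variance, then $\mathbb E(a^2-b^2)_+\le2/\pi$.

The lower bound rests on an identity with the same constant. Rotate $(t,x)$ by a uniformly random angle in $(-\pi/4,\pi/4)$ and call the result $(a,b)$. Then
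$$\mathbb E\,(a^2-b^2)_+=\frac2\pi\,t^2\qquad\text{for every }x .$$

In our instances, $t$ is proportional to welfare and $x$ is an adjustment the principal can use to balance effort. If the distribution of $x$ may depend on the angle, he can arrange $|a|=|b|$ everywhere. The reduction lets him do so when a Label Cover instance is satisfiable. When it is far from satisfiable, $x$ has nearly the same distribution at all angles, and the identity shows that the adjustment cannot help.

## 4 General Nonconvex Fairness Constraints

### 4.1 When the Restriction Is Optimal

**Example 4.1 (Capped penalty).** For $K\ge2$, let $\psi(a,b)=\min\{a^2,\ K|a^2-b^2|\}$. The privileged group's squared effort on a feature counts in full unless the other group nearly matches its magnitude.

**Theorem 4.1.** *For every $\beta\in(0,1)$ and $\varepsilon>0$ there is a $K$ such that, for Example 4.1 on normalized instances, it is NP-hard to distinguish*
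$$\mathtt{OPT}\ge(1-\varepsilon)\|\tilde{\mathbf w}\|\qquad\text{from}\qquad\mathtt{OPT}\le(\sqrt\beta+\varepsilon)\|\tilde{\mathbf w}\| .$$

These instances lie in $\mathcal F$ with $Q=I$. For them, [1] bounds the welfare lost to fairness by $(1-\sqrt\beta)\|\tilde{\mathbf w}\|$. It is therefore NP-hard to tell whether that bound is nearly attained or fairness is nearly free. Unless $\mathsf P=\mathsf{NP}$, no efficiently solvable inner or outer approximation narrows this gap over the whole class.

**Example 4.2 (Total effort).** Let $\psi(a,b)=|a|-|b|$, so that $\Delta(\mathbf w)=\|B_1\mathbf w\|_1-\|B_2\mathbf w\|_1$. The analogue of the ellipsoid is the convex restriction $\{\mathbf w\in\mathcal B(1):\|B_1\mathbf w\|_1\le\beta\}$.

**Theorem 4.2.** *Fix $\beta>0$, and consider Example 4.2 on instances with $\|B_2\mathbf w\|_1\le\|\mathbf w\|$ for all $\mathbf w$. The convex restriction has ratio $\beta/(1+\beta)$, and every larger constant ratio is NP-hard.*

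### 4.2 Which Comparisons Are Tractable

The next theorem places no normalization on the instances.

**Theorem 4.3.** *Fix $\beta>0$ and a comparison $\psi$ of degree two.*

*(a) Suppose $\psi$ is convex, a quadratic form, or nowhere positive. Given a routine that evaluates $\psi$, every constant ratio below one is achievable in polynomial time.*

*(b) Otherwise, some ratio $\rho<1$ depending only on $\psi$ is NP-hard.*

So in this family, the only nonconvex and nonvacuous comparisons that are tractable are indefinite quadratic forms. The motivating example in [1] is one of them. The proofs for this section are in Appendix A.3.

## 5 Discussion

**Consequences for stakeholders.** Small changes in the wording of a fairness requirement can have large computational costs. A stakeholder who fixes the scores in the asymmetric constraint leaves the principal a tractable problem. One who allows a range of scores may force him to give up most of the fair welfare gain. All our lower bounds hold with $C=I$, so a sparse causal graph does not by itself help.

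**Limitations and future directions.** The two bounds in Theorem 3.1 meet only as $\beta\to0$, and the exact threshold at fixed $\beta$ remains open. Our hard instances use non-diagonal costs and data confined to a proper subspace. We do not know whether the constants persist when $\Pi_1=\Pi_2=I$. Finally, our results concern welfare, and we have not determined the thresholds for accuracy.

## A Supplemental Material

### A.1 Supplemental material common to Sections 3 and 4

#### A.1.1 Tools

We use two published results.

**Smooth Label Cover** ([14]; see [15, Theorem 2.1]). An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $V\to[n]$ satisfies an edge if the labels of its endpoints have the same image.

For all $\zeta,\nu>0$ there are $n,n'$, and an integer $R$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies less than a $\zeta$ fraction. The instances have three further properties:

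- Every fibre of every $\pi_{ev}$ has at most $R$ elements.
- For each $v$ and each $i\ne i'$, at most a $\nu$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
- Every set of $c|V|$ vertices spans at least $c^2|E|/2$ edges.

**Mean central limit theorem** [17, Theorem 1.1]. Let $W_1,\dots,W_n$ be independent and centered, with finite third moments and total variance $\sigma^2>0$. For every $1$-Lipschitz function $r$,
$$\Big|\mathbb E\,r\Big(\sum_iW_i\Big)-\mathbb E\,r(\sigma G)\Big|\le\sigma^{-2}\sum_i\mathbb E|W_i|^3. \tag{1}$$

The next lemma lets us apply (1) to comparisons.

**Lemma A.1.** *Let $\psi$ be a comparison of degree $k$ and let $\mathbf m,\mathbf u\in\mathbb R^2$. Then*
$$\psi(\mathbf m+x\mathbf u)=cx^2+r(x),$$
*where $r$ is Lipschitz, $c=0$ if $k=1$, and $c=\psi(\mathbf u)$ if $k=2$. The Lipschitz constant is uniformly bounded when $\mathbf m,\mathbf u$ range over a bounded set.*

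*Proof.* If $k=1$, homogeneity makes $\psi$ globally Lipschitz. If $k=2$, the claim is clear on $[-1,1]$. For $|x|\ge1$ we have $r(x)=x^2q(1/x)$, where $q(y)=\psi(\mathbf u+y\mathbf m)-\psi(\mathbf u)$. The function $q$ is $L$-Lipschitz on $[-1,1]$ for a uniformly bounded $L$, and $q(0)=0$. Hence $|r'(x)|=|2xq(1/x)-q'(1/x)|\le3L$ almost everywhere. ∎

The following is the soundness argument of [15, Section 3], included for completeness. We write $\mathbb E_v$ for the average over $v\in V$.

**Lemma A.2.** *For every $\delta\in(0,1)$ there is an $n$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^n)^V$, it is NP-hard to distinguish these cases:*

- *YES: for some $\mathbf z\in\mathcal H$, every block $\mathbf z_v$ is a standard basis vector.*
- *NO: every $\mathbf z\in\mathcal H$ has $\mathbb E_v\|\mathbf z_v\|_\infty\le\delta\,(\mathbb E_v\|\mathbf z_v\|^2)^{1/2}$.*

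*Proof.* Set $\alpha=\delta/3$ and $\zeta=\alpha^{12}/64$, which determines $R$. Then set $N=16R^2/\alpha^4$ and $\nu=\alpha^4/(4N^2)$. Define $\mathcal H$ by the equations
$$\sum_{i\in\pi_{eu}^{-1}(j)}\mathbf z_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}\mathbf z_v(i)\qquad\text{for all }e=(u,v)\in E,\ j\in[n'].$$
A labeling that satisfies every edge gives the YES case.

Now suppose some $\mathbf z\in\mathcal H$ has $\mathbb E_v\|\mathbf z_v\|^2=1$ and $\mathbb E_v\|\mathbf z_v\|_\infty>3\alpha$. We find a labeling that satisfies a $\zeta$ fraction of the edges. Let
$$U=\{v:\|\mathbf z_v\|_\infty\ge\alpha,\ \|\mathbf z_v\|\le1/\alpha\}.$$
The vertices failing the first condition contribute at most $\alpha$ to $\mathbb E_v\|\mathbf z_v\|_\infty$. So do those failing the second, since for them $\|\mathbf z_v\|_\infty\le\alpha\|\mathbf z_v\|^2$. Hence $|U|\ge\alpha^2|V|$, and $U$ spans at least $\alpha^4|E|/2$ edges.

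For $v\in U$, the set $L_v=\{i:|\mathbf z_v(i)|\ge\alpha/(4R)\}$ has at most $N$ elements. By a union bound, at most $\nu N^2|E|$ edges have an endpoint $v\in U$ for which $\pi_{ev}$ is not injective on $L_v$. Discarding them leaves at least $\alpha^4|E|/4$ edges inside $U$.

Take a remaining edge $(u,v)$ and a label $i$ with $|\mathbf z_u(i)|\ge\alpha$. The sum of $\mathbf z_u$ over the fibre containing $i$ has absolute value at least $3\alpha/4$. The matching fibre at $v$ has the same sum. It contains at most one member of $L_v$, and its other members contribute at most $\alpha/4$. So it contains a label $i'$ with $|\mathbf z_v(i')|\ge\alpha/2$.

Label each $v\in U$ independently and uniformly from $\{i:|\mathbf z_v(i)|\ge\alpha/2\}$, a set of size at most $4/\alpha^4$. The expected fraction of satisfied edges is at least $(\alpha^4/4)(\alpha^4/4)^2=\zeta$. ∎

#### A.1.2 The reduction

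**Definition A.3 (Test).** A *test* is a finite list of entries $(p_j,\mathbf m_j,\mathbf u_j,X_j)$. Here $p_j\ge0$ is a weight, $\mathbf m_j,\mathbf u_j\in\mathbb R^2$, and $X_j$ is a finitely supported random variable with mean zero and variance one. When $X_j$ is not specified, it is a uniform sign. For a comparison $\psi$, put
$$Y=\sum_jp_j\,\mathbb E\,\psi(\mathbf m_j+X_j\mathbf u_j),\qquad F(t,\sigma)=\sum_jp_j\,\mathbb E\,\psi(t\mathbf m_j+\sigma G\mathbf u_j).$$

**Proposition A.4.** *Fix a comparison of degree $k$, a test, and constants $\beta,s>0$, $\lambda\ge0$ and $\theta\in(0,1)$. Suppose $Y\le\beta$ and*
$$F(t,\sigma)\ge s\,t^k-\lambda\big(\theta t^2+(1-\theta)\sigma^2\big)\qquad\text{for all }t,\sigma\ge0. \tag{2}$$
*Then for every $\varepsilon>0$ it is NP-hard to distinguish*
$$\frac{\mathtt{OPT}}{\sqrt\theta\,\|\tilde{\mathbf w}\|}\ge1-\varepsilon\qquad\text{from}\qquad\frac{\mathtt{OPT}}{\sqrt\theta\,\|\tilde{\mathbf w}\|}\le\Big(\frac{\beta+\lambda}{s}\Big)^{1/k}+\varepsilon .$$
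*The instances have $C=I$ and $\Pi_1=\Pi_2$. In addition:*

*(i) If $k=2$, $\sum_jp_jm_{j1}^2\le\theta$ and $\sum_jp_ju_{j1}^2\le1-\theta$, the instances are normalized.*

*(ii) If $k=1$, every $m_{j2}=0$, and $\sum_jp_j|u_{j2}|\le\sqrt{1-\theta}$, then $\|B_2\mathbf w\|_1\le\|\mathbf w\|$ for all $\mathbf w$.*

*Proof.* Take $\mathcal H$ from Lemma A.2 with a small $\delta$. Constants in $O(\cdot)$ depend on the data fixed in the statement, but not on $\delta$, $n$ or $V$.

*Features.* There are $1+n|V|$ *base* features, on which a rule has coordinates $w_0\in\mathbb R$ and $\mathbf w_v\in\mathbb R^n$ for $v\in V$. There is also one *test* feature for each triple $(v,j,\mathbf x)$ with $\mathbf x\in\operatorname{supp}(X_j)^n$. Since $n$ is a constant, $d$ is linear in $|V|$.

Let $\mathcal S$ be the subspace of rules that vanish on the test features and have $(\mathbf w_v)_v\in\mathcal H$. For $\mathbf w\in\mathcal S$, write
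$$t=\frac{w_0}{\sqrt\theta},\qquad\mathbf z_v=\sqrt{\frac{|V|}{1-\theta}}\;\mathbf w_v,\qquad\text{so that}\quad\|\mathbf w\|^2=\theta t^2+(1-\theta)\,\mathbb E_v\|\mathbf z_v\|^2. \tag{3}$$

Let $\mathbf X_j$ consist of $n$ independent copies of $X_j$. Define linear maps $T_1,T_2$ from base coordinates to test coordinates by
$$\big((T_1\mathbf w)_{v,j,\mathbf x},\,(T_2\mathbf w)_{v,j,\mathbf x}\big)=\Big(\frac{p_j\Pr[\mathbf X_j=\mathbf x]}{|V|}\Big)^{1/k}\big(t\,\mathbf m_j+\langle\mathbf z_v,\mathbf x\rangle\,\mathbf u_j\big).$$

*The instance.* Choose a rational $c>0$ with $c\|T_g\|<1$ for both groups, and let $\tau=\delta/d$. Let $\Pi_1=\Pi_2$ be the projection onto $\mathcal S$, and set
$$C=I,\qquad\mathbf w^\star=\mathbf e_0,\qquad A_g^{-1}=\begin{pmatrix}I&cT_g^\top\\cT_g&I\end{pmatrix}\succ0,\qquad\Pi_D=\begin{pmatrix}\tau I&0\\0&c^{-1}I\end{pmatrix}.$$

Then $\tilde{\mathbf w}=2\mathbf e_0$, so the gain is $t\sqrt\theta\,\|\tilde{\mathbf w}\|$. Projecting a rule onto $\mathcal S$ preserves its gain and its discrepancy, so we consider only $\mathbf w\in\mathcal S\cap\mathcal B(1)$. For such rules $B_g\mathbf w=(\tau\mathbf w,T_g\mathbf w)$. By homogeneity, the test features contribute
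$$\Delta_0(\mathbf w)=\mathbb E_v\sum_jp_j\,\mathbb E\,\psi\big(t\mathbf m_j+\langle\mathbf z_v,\mathbf X_j\rangle\mathbf u_j\big)$$
to the discrepancy. By (3), $|\Delta_0(\mathbf w)|=O(1)$.

*Norms and rounding.* Under the assumptions of (i),
$$\|T_1\mathbf w\|^2=t^2\sum_jp_jm_{j1}^2+\mathbb E_v\|\mathbf z_v\|^2\sum_jp_ju_{j1}^2\le\|\mathbf w\|^2 .$$
Under those of (ii), $\|T_2\mathbf w\|_1\le\sqrt{1-\theta}\;\mathbb E_v\|\mathbf z_v\|\le\|\mathbf w\|$.

The base features change these norms and the discrepancy by $O(\delta)$. The entries of $T_g$ are powers of $\sqrt{|V|}$ times constants from a finite list independent of $V$. Rounding them to rationals, at a small enough constant relative precision, makes a further change of $O(\delta)$. Multiplying $\Pi_D$ by $1-O(\delta)$ then restores (i) and (ii) exactly. We obtain, in polynomial time, a rational instance with $\Delta=\Delta_0\pm O(\delta)$ on $\mathcal S\cap\mathcal B(1)$.

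*YES case.* Take $t=1$ and let every $\mathbf z_v$ be a basis vector. Then $\|\mathbf w\|=1$ and $\Delta_0(\mathbf w)=Y\le\beta$. Scaling $\mathbf w$ by $1-O(\delta)$ makes it fair.

*NO case.* Let $\mathbf w$ be feasible, with $t\ge0$. By (3), $t\le\theta^{-1/2}$. Apply Lemma A.1 to $t\mathbf m_j$ and $\mathbf u_j$. The variables $\langle\mathbf z_v,\mathbf X_j\rangle$ and $\|\mathbf z_v\|G$ have the same second moment, so the quadratic part has the same expectation under both. By (1), the expectations of the Lipschitz part differ by $O(\|\mathbf z_v\|_\infty)$. Therefore
$$\beta+O(\delta)\ \ge\ \Delta_0(\mathbf w)\ \ge\ \mathbb E_vF(t,\|\mathbf z_v\|)-O\big(\mathbb E_v\|\mathbf z_v\|_\infty\big)\ \ge\ st^k-\lambda-O(\delta).$$
The last step uses (2), (3) and Lemma A.2. Taking $\delta$ small completes the proof. ∎

### A.2 Supplemental material for Section 3

Throughout this section, $\ell=1-\eta$ and $\varphi(y)=\max\{y,\ell y\}$. Thus $\psi_\eta(a,b)=\varphi(a^2-b^2)$.

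#### A.2.1 The algorithm

**Lemma A.5.** *If $a,b$ are centered and jointly Gaussian, then*
$$\mathbb E\,\psi_\eta(a,b)\le\varphi(\mathbb Ea^2-\mathbb Eb^2)+\gamma\,\mathbb Ea^2 .$$

*Proof.* Let $M=\min\{\mathbb Ea^2,\mathbb Eb^2\}$. Scale $a,b$ by factors in $[0,1]$ to get variables $a',b'$ of variance $M$. Then
$$(a^2-b^2)_+\le(a^2-a'^2)+(a'^2-b'^2)_+ .$$
The first term has mean $(\mathbb Ea^2-\mathbb Eb^2)_+$.

The variables $a'-b'$ and $a'+b'$ are independent centered Gaussians. Their variances sum to $4M$, so the product of their standard deviations is at most $2M$. Hence
$$\mathbb E(a'^2-b'^2)_+=\tfrac12\,\mathbb E|a'-b'|\cdot\mathbb E|a'+b'|\le\frac{2M}{\pi}.$$
The claim follows from $\varphi(y)=\ell y+\eta y_+$. ∎

*Proof of Theorem 3.1(a).* Let $s=\gamma+7\beta^{1/3}$. If $s\ge1$, return $\sqrt\beta\,\tilde{\mathbf w}/\|\tilde{\mathbf w}\|$. Assume from now on that $s<1$.

Let $\mathbf a_i^\top$ and $\mathbf b_i^\top$ be the rows of $B_1$ and $B_2$. Solve the semidefinite program
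$$\max\ \tilde{\mathbf w}^\top\Sigma\tilde{\mathbf w}\quad\text{subject to}\quad\Sigma\succeq0,\quad\operatorname{tr}\Sigma\le1,\quad\sum_i\varphi(\mathbf a_i^\top\Sigma\mathbf a_i-\mathbf b_i^\top\Sigma\mathbf b_i)\le\beta. \tag{4}$$
Every feasible rule gives a feasible matrix $\mathbf w\mathbf w^\top$. So the optimal value is $\omega^2$ for some $\omega\ge\mathtt{OPT}>0$.

Draw $\mathbf y\sim N(0,\Sigma)$ and put $G=\langle\tilde{\mathbf w},\mathbf y\rangle/\omega$, which is standard normal. The candidate rule is
$$\hat{\mathbf w}=\sqrt{\beta/s}\;\,\mathbf y/G .$$
Its gain is exactly $\omega\sqrt{\beta/s}$. It is feasible on the event
$$\mathcal A=\{\Delta(\mathbf y)\le sG^2\ \text{ and }\ \beta\|\mathbf y\|^2\le sG^2\}.$$
We show that $\Pr[\mathcal A]\ge\beta^{2/3}/12$, so $O(\beta^{-2/3})$ draws suffice.

*Step 1: bounding the negative part of $\Delta$.* Let $N(\mathbf y)=\ell\|B_2\mathbf y\|^2$, so that $\Delta\ge-N$. We may assume $\mathbb EN(\mathbf y)\le1$. Otherwise, for the analysis only, scale $B_2$ down until $\mathbb EN(\mathbf y)=1$. This increases $\Delta$ pointwise, so it shrinks $\mathcal A$. The last constraint in (4) still holds, because $\varphi(y-y')\le y-\ell y'$ for $y,y'\ge0$ and $\mathbb E\|B_1\mathbf y\|^2\le1$.

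*Step 2: the expected slack.* Lemma A.5 gives $\mathbb E\Delta(\mathbf y)\le\beta+\gamma$. Let $M=sG^2+N(\mathbf y)$. This is a positive semidefinite quadratic form in a centered Gaussian vector, so $\mathbb EM^2\le3(\mathbb EM)^2\le12$.

Let $\mathcal L=\{\beta\|\mathbf y\|^2>sG^2\}$. The quantity $sG^2-\Delta(\mathbf y)$ is at most $M$, and it is negative outside $\mathcal A\cup\mathcal L$. By Cauchy–Schwarz,
$$7\beta^{1/3}-\beta\ \le\ \mathbb E[sG^2-\Delta(\mathbf y)]\ \le\ \sqrt{12\Pr[\mathcal A]}+\mathbb E[M\mathbb I_{\mathcal L}]. \tag{5}$$

*Step 3: candidates outside the ball.* Write $\mathbf y=G\boldsymbol\mu+\boldsymbol\xi$ with $\boldsymbol\mu=\Sigma\tilde{\mathbf w}/\omega$. Then $\boldsymbol\xi$ is a centered Gaussian vector independent of $G$, and
$$\|\boldsymbol\mu\|^2+\mathbb E\|\boldsymbol\xi\|^2\le1,\qquad N(\boldsymbol\mu)+\mathbb EN(\boldsymbol\xi)\le1 .$$
It follows that $M\le3G^2+2N(\boldsymbol\xi)$.

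On $\mathcal L$ we have $sG^2<2\beta G^2+2\beta\|\boldsymbol\xi\|^2$. Since $s\ge4\beta$, this gives $|G|<2\sqrt{\beta/s}\,\|\boldsymbol\xi\|$. For every $c\ge0$, both $\Pr[|G|<c]$ and $\mathbb E[G^2\mathbb I_{|G|<c}]$ are at most $c$. Condition on $\boldsymbol\xi$, then use Cauchy–Schwarz and $\mathbb EN(\boldsymbol\xi)^2\le3$:
$$\mathbb E[M\mathbb I_{\mathcal L}]\le2\sqrt{\beta/s}\;\mathbb E\big[(3+2N(\boldsymbol\xi))\|\boldsymbol\xi\|\big]\le2(3+2\sqrt3)\sqrt{\beta/s}\le5\beta^{1/3}.$$
The last step uses $s\ge7\beta^{1/3}$. Now (5) gives $\sqrt{12\Pr[\mathcal A]}\ge\beta^{1/3}$, as claimed.

Since $s<1$ forces $\beta<\beta^{1/3}/49$, the estimates also hold with $6.9$ in place of $7$. This leaves room to solve (4) and to sample at finite precision. ∎

#### A.2.2 The lower bound

For $\phi\in(-\pi/4,\pi/4)$, let $\mathbf m_\phi=(\cos\phi,-\sin\phi)$ and $\mathbf u_\phi=(\sin\phi,\cos\phi)$. At the point $(a,b)=t\mathbf m_\phi+x\mathbf u_\phi$, the value of $a^2-b^2$ is
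$$q_\phi(t,x):=(t^2-x^2)\cos2\phi+2tx\sin2\phi .$$

**Lemma A.6.** *(a) For each $\phi$ there is a two-valued variable $X_\phi$ with mean zero and variance one such that $q_\phi(1,X_\phi)=0$.*

*(b) If $\phi$ is uniform, then $\mathbb E_\phi\,q_\phi(t,x)_+=2t^2/\pi$ for all $t,x\in\mathbb R$.*

*Proof.* (a) The roots $x_1,x_2$ of $q_\phi(1,\cdot)$ are real and have product $-1$. They therefore support a variable $X_\phi$ of mean zero. Taking expectations in $(X_\phi-x_1)(X_\phi-x_2)=0$ gives $\mathbb EX_\phi^2=1$.

(b) Changing the sign of $t$ or $x$ amounts to replacing $\phi$ by $-\phi$. So we may write $(t,x)=\varrho(\cos\alpha,\sin\alpha)$ with $\alpha\in[0,\pi/2]$. Then $q_\phi=\varrho^2\cos(2\alpha-2\phi)$, and $2\alpha-2\phi$ is uniform on $(2\alpha-\pi/2,\,2\alpha+\pi/2)$. Hence
$$\mathbb E_\phi\,(q_\phi)_+=\frac{\varrho^2}{\pi}\int_{2\alpha-\pi/2}^{\pi/2}\cos y\,dy=\frac{\varrho^2(1+\cos2\alpha)}{\pi}=\frac{2t^2}{\pi}.\qquad∎$$

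*Proof of Theorem 3.1(b).* Split $(-\pi/4,\pi/4)$ into $J\ge2$ equal intervals. The test has these entries:

- For each midpoint $\phi$, the entry $(\mathbf m_\phi,\mathbf u_\phi,X_\phi)$ with weight $\frac{1-\beta}{(1+\ell)J}$.
- For each midpoint $\phi$, the same entry with the two coordinates of both vectors exchanged, with weight $\frac{\ell(1-\beta)}{(1+\ell)J}$.
- One entry with $\mathbf m=(1,0)$, $\mathbf u=0$ and weight $\beta$.

Lemma A.6(a) gives $Y=\beta$. The weights sum to one, and every entry has $m_{j1}^2+u_{j1}^2=1$. So condition (i) of Proposition A.4 holds with $\theta=\sum_jp_jm_{j1}^2$.

We have $\theta\ge\beta$. Also, $1-\theta$ is at least $1-\beta$ times the average of $\sin^2\phi$ over the midpoints. Thus $\theta$ stays bounded away from $0$ and $1$ as $J$ grows.

The two entries for an angle combine through the identity
$$\frac{\psi_\eta(a,b)+\ell\,\psi_\eta(b,a)}{1+\ell}=\eta\,(a^2-b^2)_+ .$$
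The map $\phi\mapsto q_\phi(t,x)_+$ is $2(t^2+x^2)$-Lipschitz. Its average over the midpoints is therefore within $2(t^2+x^2)/J$ of its average over all angles. Apply Lemma A.6(b) with $x=\sigma G$ and take expectations:
$$F(t,\sigma)\ge\big(\beta+(1-\beta)\gamma\big)\,t^2-\frac2J(t^2+\sigma^2).$$

So (2) holds with $s=\gamma+(1-\gamma)\beta$ and $\lambda=2/(J\min\{\theta,1-\theta\})$. Proposition A.4, with $J$ large and $\varepsilon$ small, shows that every constant ratio above $\sqrt{\beta/s}$ is NP-hard. ∎

### A.3 Supplemental material for Section 4

#### A.3.1 Optimality of the restrictions

*Proof of Theorem 4.1.* Use one entry, with weight $\theta$, $\mathbf m=(1,0)$ and $\mathbf u=(0,1)$. Then $Y=0$, and condition (i) holds. Moreover,
$$F(t,\sigma)\ge\theta t^2\,\Pr\big[K|t^2-\sigma^2G^2|\ge t^2\big].$$

The event is certain if $t=0$ or $\sigma=0$. Otherwise it fails only when $\ln|G|$ lies in an interval of length $\frac12\ln\frac{K+1}{K-1}\le2/K$. The density of $\ln|G|$ is at most $\sqrt{2/(\pi e)}<1/2$. So (2) holds with $s=\theta(1-1/K)$ and $\lambda=0$. Apply Proposition A.4 with $\theta$ close to one and $K$ large. ∎

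*Proof of Theorem 4.2.* An optimal rule has $\|B_1\mathbf w\|_1\le\beta+1$. Multiplying it by $\beta/(1+\beta)$ places it in the restriction, which proves the ratio.

For hardness, fix a small $\theta>0$. Let $c=\sqrt{1-\theta}$ and $s=\beta+c(1-\theta)$. Use three entries:

| Weight | $\mathbf m$ | $\mathbf u$ | $X$ |
|---|---|---|---|
| $s$ | $(1,0)$ | $0$ | uniform sign |
| $c$ | $0$ | $(0,1)$ | uniform sign |
| $c$ | $0$ | $(1,0)$ | $\pm1/\theta$ with probability $\theta^2/2$ each, otherwise $0$ |

Then $Y=s-c+c\theta=\beta$, and condition (ii) holds. The last two entries cancel in $F$, so $F(t,\sigma)=st$. By Proposition A.4, every constant ratio above $\beta/s$ is NP-hard. Finally, $s\to1+\beta$ as $\theta\to0$. ∎

#### A.3.2 The dichotomy

**Lemma A.7.** *Let $\psi$ be a comparison of degree two that is neither convex nor a quadratic form. Then there are a test and constants $\lambda\ge0$ and $\delta>0$ with*
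$$F(1,\sigma)-Y+\lambda(\sigma^2-1)\ge\delta\qquad\text{for all }\sigma\ge0. \tag{6}$$

*Proof.* Suppose not. As the test and $\lambda\ge0$ vary, the functions
$$\sigma\longmapsto\frac{F(1,\sigma)-Y+\lambda(\sigma^2-1)}{1+\sigma^2}$$
form a convex cone. By Lemma A.1, they extend continuously to $[0,\infty]$, with value $\lambda+\sum_jp_j\psi(\mathbf u_j)$ at infinity. None is strictly positive on this compact interval, since that would give (6). By the Hahn–Banach and Riesz theorems, there is a nonzero finite positive measure $\mu$ on $[0,\infty]$ against which all of them have nonpositive integral.

Let $\kappa=\mu(\{\infty\})$, and let $d\nu=d\mu/(1+\sigma^2)$ on $[0,\infty)$. The empty test with $\lambda=1$ gives
$$\int\sigma^2\,d\nu+\kappa\le\nu([0,\infty)).$$
So $\nu\ne0$, and we rescale $\mu$ to make $\nu$ a probability measure.

Let $Z=\sigma G$, with $\sigma\sim\nu$ independent of $G$, and let $v=\mathbb EZ^2$. Then $v+\kappa\le1$. The tests with one entry give
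$$\mathbb E\,\psi(\mathbf m+Z\mathbf u)+\kappa\,\psi(\mathbf u)\le\mathbb E\,\psi(\mathbf m+X\mathbf u) \tag{7}$$
for all $\mathbf m,\mathbf u$ and all finitely supported $X$ with mean zero and variance one.

Write $h(x)=\psi(\mathbf m+x\mathbf u)=\psi(\mathbf u)x^2+r(x)$, with $r$ Lipschitz. We show that
$$\psi(\mathbf m+\mathbf u)+\psi(\mathbf m-\mathbf u)\ge2\psi(\mathbf m)+2\psi(\mathbf u)\qquad\text{for all }\mathbf m,\mathbf u. \tag{8}$$

*Case 1: $v=1$.* Here $\kappa=0$. Inequality (7) extends to every $X$ with mean zero and variance one. Indeed, the mean of $(X,X^2,h(X))$ lies in the convex hull of its range, so a finitely supported variable has the same three expectations. Thus $Z$ minimizes $\mathbb Eh(X)$ among all such $X$.

The law of $Z$ has an absolutely continuous part whose density is bounded away from zero on each compact interval. Let $\chi$ be bounded, compactly supported and orthogonal to $1,x,x^2$. We can add a small multiple of $\chi$, of either sign, to that density. Minimality then gives $\int h\chi=0$.

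On any compact interval, take $\chi$ to be $h$ minus its $L^2$ projection onto polynomials of degree at most two. This shows that $h$ is such a polynomial. So $r$ is affine, and (8) holds.

*Case 2: $v<1$.* Let $\bar h$ be the convolution of $h$ with a smooth, compactly supported probability density. Since $r$ is Lipschitz, $\bar h''$ is bounded and continuous.

Apply (7) with a uniform sign $X$, direction $\epsilon\mathbf u$, and base points on the line $\mathbf m+\mathbb R\mathbf u$. Averaging over the base points gives
$$\mathbb E\,\bar h(x+\epsilon Z)+\kappa\epsilon^2\psi(\mathbf u)\le\tfrac12\big(\bar h(x+\epsilon)+\bar h(x-\epsilon)\big).$$
Subtract $\bar h(x)$, divide by $\epsilon^2$, and let $\epsilon\to0$. Taylor's theorem and dominated convergence yield
$$(1-v)\,\bar h''(x)\ge2\kappa\,\psi(\mathbf u).$$

Put $\alpha=\kappa/(1-v)\in[0,1]$. Letting the smoothing shrink shows that $h(x)-\alpha\psi(\mathbf u)x^2$ is convex for all $\mathbf m,\mathbf u$.

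If $\alpha<1$, the choice $\mathbf m=0$ gives $\psi(\mathbf u)\ge0$ for all $\mathbf u$. Then every $h$ is convex, so $\psi$ is convex, contrary to assumption. Hence $\alpha=1$, and midpoint convexity at $x=0$ gives (8).

*Conclusion.* Applying (8) to the pair $\mathbf m+\mathbf u$, $\mathbf m-\mathbf u$ gives the reverse inequality. So the continuous function $\psi$ satisfies the parallelogram law. By the polarization argument of Jordan and von Neumann [19], it is a quadratic form. This is a contradiction. ∎

*Proof of Theorem 4.3.* (a) If $\psi\le0$, every rule is fair. If $\psi$ is convex, the feasible set is convex and contains a ball around the origin, so the ellipsoid method applies [18].

If $\psi$ is a quadratic form, then $\Delta(\mathbf w)=\mathbf w^\top P\mathbf w$ for a symmetric $P$. Maximize $\tilde{\mathbf w}^\top\Sigma\tilde{\mathbf w}$ subject to $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le1$ and $\operatorname{tr}(P\Sigma)\le\beta$. Then apply the rank reduction of [8, 9], as follows.

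Suppose $\Sigma=UU^\top$, where $U$ has full column rank at least two. By counting dimensions, some nonzero symmetric $H$ has $\operatorname{tr}(UHU^\top)=\operatorname{tr}(PUHU^\top)=0$. The first equation forces $H$ to be indefinite. Move $\Sigma$ along whichever of $\pm UHU^\top$ does not decrease the objective, until its rank drops. Repeating this ends at $\Sigma=\mathbf w\mathbf w^\top$, and one of $\pm\mathbf w$ is an optimal rule.

In the convex and quadratic cases, scaling slightly toward the origin removes any violation caused by finite precision.

(b) Take the test from Lemma A.7. Since $\psi$ is positive somewhere, we can add an entry with $\mathbf u=0$ and $\psi(\mathbf m)>0$. This raises $Y$ and $F(1,\sigma)$ equally, so we may assume $Y>0$. Rescale the weights, $\lambda$ and $\delta$ together so that $Y=\beta$.

By homogeneity for $t>0$, and by continuity at $t=0$, inequality (6) gives
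$$F(t,\sigma)\ge(\beta+2\lambda+\delta)\,t^2-2\lambda\Big(\frac{t^2}{2}+\frac{\sigma^2}{2}\Big).$$
Proposition A.4 with $\theta=1/2$ shows that every constant ratio above
$$\sqrt{\frac{\beta+2\lambda}{\beta+2\lambda+\delta}}<1$$
is NP-hard. The rescaling does not change this number, so it depends only on $\psi$. ∎
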